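# Learning Random Utility Models from $\exp(\tilde O(n^{1/4}))$ Choices: Stability and Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random utility model is an arbitrary distribution over rankings of $n$ items. A user who is offered a slate draws a ranking and picks its best item in the slate. We study how many observed choices are needed to predict the choice distribution of every slate. Slates of size $\Theta(\sqrt n)$ are known to be necessary and sufficient, and the best published learner uses $\exp(\tilde O(\sqrt n))$ observations. We show that $\exp(O(n^{1/4}\log^8(n/\varepsilon)))$ adaptive observations suffice for total variation error $\varepsilon$ on all slates, with no assumption on the model. The proof has two parts. First, the set disjointness matrix has rank $\exp(\tilde O(n^{1/4}))$ under every product distribution, up to inverse-polynomial error. Second, any such rank bound gives each hypothesis a short list of slates whose choice probabilities control all the others. The same argument lowers the statistical query complexity of agnostically learning disjunctions from $\exp(\tilde O(n^{1/3}))$ to $\exp(\tilde O(n^{1/4}))$. Our bounds concern observations and queries, not running time.

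## 1 Introduction

*Random utility models* (RUMs) explain the choices of a population by a distribution over individual preferences. They originate in mathematical psychology and economics [4] and are now used in assortment planning, recommendation and learning from human feedback. The class contains the multinomial logit and all its mixtures, and these mixtures are dense in it [19]. Preferences are rarely observed directly: a platform offers a slate and sees which item is selected. The basic learning problem is to infer from such observations what users would select from *every* slate.

For a single multinomial logit and constant accuracy, $\Theta(n\log n)$ observations are necessary and sufficient [10]. For general RUMs, exact reconstruction needs exponentially many queries [7]. Chierichetti, Giacchini, Kumar, Panconesi and Tomkins [9] proved that slates of size $\Theta(\sqrt n)$ are necessary and sufficient for approximate reconstruction. Querying all such slates takes $\exp(\tilde O(\sqrt n))$ observations, which is to our knowledge the best published bound (see also [10, Section 2]). Their lower bound constrains the size of the slates, and leaves open how many observations are needed when slates can be chosen freely. We show that the exponent can be halved.

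**Contributions.** *(i)* We give an adaptive algorithm that learns any RUM on all slates from $\exp(O(n^{1/4}\log^8(n/\varepsilon)))$ choices. A short lower bound shows that $\mathrm{poly}(n,1/\varepsilon)$ choices do not suffice. *(ii)* We prove that, under every product distribution, the disjointness matrix is within $L^2$ distance $\gamma$ of a matrix of rank $\exp(O(n^{1/4}\log^8(n/\gamma)))$. This is the main technical result. *(iii)* We deduce a bound of the same order on the statistical query (SQ) complexity of distribution-free agnostic learning of disjunctions.

**Other related work.** Mixtures of two logits are studied in [8, 21]. Diakonikolas, Kane and Ren [11] agnostically learn disjunctions with an SQ algorithm of complexity $\exp(\tilde O(n^{1/3}))$. Their bound also covers running time, and ours does not.

Babai, Frankl and Simon [2] showed that disjointness has classical communication complexity $\tilde\Theta(\sqrt n)$ under product distributions. The closest precedent for *(ii)* is the $\tilde O(n^{1/4})$ quantum protocol of Bottesch, Gavinsky and Klauck [5], which gives a rank bound of our order at constant error. Our reduction needs inverse-polynomial error, and repetition does not reduce error under a fixed input distribution. We therefore give an independent construction whose exponent is polylogarithmic in the inverse error.

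We borrow several techniques and prove the versions we need:

- sifting and moment positivity, from Kelley and Meka [18] and Kelley, Lovett and Meka [17];
- greedy partitions in the style of Göös, Pitassi and Watson [14];
- damping of polynomials as in Sherstov [20], used here to imitate variable-time quantum search;
- sandwiching polynomials [3, 6] and maximum-volume bases [1];
- multiplicative updates driven by violated queries [13, 15].

## 2 Background and preliminaries

We write $[n]=\{1,\dots,n\}$ with $n\ge2$, and $\mathbb I\{\mathcal E\}$ for the indicator of an event. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides polylogarithmic factors. For a nonnegative vector $\pi$, we write $\pi(N)=\sum_{z\in N}\pi_z$ for a set $N$, $\pi(\psi)=\sum_z\pi_z\psi(z)$ for a function $\psi$, and $\langle f,f'\rangle_\pi=\sum_z\pi_zf(z)f'(z)$.

Products and polynomials of matrices are taken entrywise. Rank is subadditive under sums and submultiplicative under such products. Hence a polynomial of degree $d$ in a matrix of rank $k$ has rank at most $(k+1)^d$.

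**Random utility models.** A RUM is a distribution $\Pi$ over strict rankings of $[n]$. A *slate* is a nonempty set $S\subseteq[n]$, and $p_\Pi(i\mid S)$ is the probability that $i$ is the best item of $S$. At each step, the learner chooses a slate $S$ based on the past and observes one independent draw from $p_\Pi(\cdot\mid S)$. It *learns $\Pi$ to error $\varepsilon$* if it returns a RUM $\widehat\Pi$ with
$$\max_{S}\ d_{\rm TV}\big(p_{\widehat\Pi}(\cdot\mid S),\,p_\Pi(\cdot\mid S)\big)\le\varepsilon .$$

**Example 1 (Mixed logit).** For a random vector $w$ of positive weights, the probabilities $p(i\mid S)=\mathbb E\,[w_i/\sum_{j\in S}w_j]$ come from a RUM. Our results cover every mixing distribution, whatever its number of components or range of weights.

**Avoidance functions.** For $A,S\subseteq[n]$, let $v_S(A)=\mathbb I\{A\cap S=\emptyset\}$, so that $v_Sv_{S'}=v_{S\cup S'}$. The *avoidance function* of a distribution $P$ on subsets of $[n]$ is $g_P(S)=\mathbb E_P\,v_S$. If $P^{(i)}$ is the law of the set of items ranked above $i$, then
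$$g_{P^{(i)}}(S)=p_\Pi(i\mid S\cup\{i\}).\tag{1}$$
It therefore suffices to learn $n$ avoidance functions uniformly from noisy evaluations.

**Approximate rank.** Let $D(A,B)=\mathbb I\{A\cap B=\emptyset\}$. We define $R(n,\gamma)$ as the smallest positive integer with the following property. For all distributions $\mu,\nu$ on subsets of $[n]$, some real matrix $M$ of rank at most $R(n,\gamma)$ satisfies
$$\mathbb E_{(A,B)\sim\mu\times\nu}\big(M(A,B)-D(A,B)\big)^2\le\gamma^2 .$$
The matrix $M$ may depend on $\mu$ and $\nu$.

## 3 An adaptive algorithm for random utility models

A family $\mathcal Q$ of sets summarizes a distribution $P$ by the vector of averages $(g_P(S))_{S\in\mathcal Q}$. We need this summary to be informative only near the current hypothesis.

**Definition 1 (Stable family).** A family $\mathcal Q$ is *$(\tau,\varepsilon)$-stable at $P$* if, for every distribution $P'$ on subsets of $[n]$,
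$$\max_{S\in\mathcal Q}|g_{P'}(S)-g_P(S)|\le\tau\quad\Longrightarrow\quad\max_{S\subseteq[n]}|g_{P'}(S)-g_P(S)|\le\varepsilon .$$

**Proposition 1.** Let $\varepsilon\in(0,1/2]$, $R=R(n,\varepsilon/(8n^3))$ and $\tau=\varepsilon/(150n^3R^2)$. At every $P$ there is a $(\tau,\varepsilon)$-stable family of size at most $4R^2(n+1)^3$.

The family is built from $P$ alone. Algorithm 1 tests its hypothesis on this family, and either stops or corrects the hypothesis.

> **Algorithm 1: Test and reweight.**
>
> **Init:** Take $\tau$ from Proposition 1, and let $P_1$ be uniform on the subsets of $[n]$.
>
> **For** $t=1,2,\dots$:
> 1. Let $\mathcal Q_t$ be the family of Proposition 1 at $P_t$.
> 2. For each $S\in\mathcal Q_t$, obtain an estimate $\widehat g(S)$ of the unknown value $g_P(S)$.
> 3. If $|\widehat g(S)-g_{P_t}(S)|\le3\tau/4$ for all $S\in\mathcal Q_t$, **output** $g_{P_t}$.
> 4. Otherwise take a violating $S$, let $\varsigma$ be the sign of $\widehat g(S)-g_{P_t}(S)$, and set $P_{t+1}(A)\propto P_t(A)\exp(\varsigma\tau v_S(A))$.

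All proofs are in the appendices.

**Theorem 1.** If every estimate is accurate to within $\tau/4$, then Algorithm 1 stops after at most $2n/\tau^2$ updates, and its output is within $\varepsilon$ of $g_P$ on every set. Both $1/\tau$ and the total number of estimates are at most $\exp(O(n^{1/4}\log^8(n/\varepsilon)))$.

Together with (1), this gives our main result.

**Theorem 2.** Let $\varepsilon,\zeta\in(0,1/2]$. There is an adaptive learner that learns every RUM on $n$ items to error $\varepsilon$, with probability at least $1-\zeta$, from at most
$$\exp\!\big(O(n^{1/4}\log^8(n/\varepsilon))\big)\cdot\log(1/\zeta)$$
observed choices.

**Remark 1 (Slate size).** The learner may query large slates, as it must by [9]. The saving comes from querying few of them.

An estimate of $g_P(S)$ is a statistical query in the sense of Kearns [16]: it returns the expectation of a bounded function up to a given tolerance. This has the following consequence.

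**Corollary 1.** For every distribution on $\{0,1\}^n\times\{0,1\}$, a disjunction of literals whose error is within $\varepsilon$ of the best one can be found with $Q$ statistical queries of tolerance $1/Q$, where $Q=\exp(O(n^{1/4}\log^8(n/\varepsilon)))$. The algorithm does not need to know the distribution of the examples.

A dependence on $\log(1/\varepsilon)$ in the exponent cannot be avoided. We show this with a hidden parity, a standard device in lower bounds for conjunctions [12].

**Proposition 2.** Let $1\le d<n$ and $\varepsilon<2^{-d-1}$. Learning every RUM to error $\varepsilon$ with probability at least $2/3$ requires at least $\frac16\binom{n-1}{d}$ choices.

## 4 Low-rank guarantees under product distributions

The bounds of Section 3 rest on the following result.

**Theorem 3.** For all $\gamma\in(0,1/2]$, we have $R(n,\gamma)\le\exp\big(O(n^{1/4}\log^8(n/\gamma))\big)$.

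The argument of [2] reduces both sets to size $n/\kappa$ at the price of $\exp(\tilde O(\kappa))$ rectangles. A polynomial of degree $\tilde O(\sqrt{n/\kappa})$ in $|A\cap B|$ then approximates $D$. Balancing these two costs gives the exponent $1/3$. To reach $1/4$, we take $\kappa=n^{1/4}$ and must handle sets of size up to $n^{3/4}$ by other means.

We do so with a dichotomy for the random set $A$ (Lemma 5). In the first case, a constant fraction of $A$ is covered by at most $\sqrt n$ blocks from a small dictionary, and $A$ is unusually dense in each block. For any fixed $B$, these blocks usually leave only $\tilde O(\sqrt n)$ candidates for a common element. That part of $A$ can then be tested at low rank and removed.

In the second case, $A$ is pseudorandom with respect to a reference distribution on $[n]$. If $B$ is pseudorandom too, then either the sets almost always intersect, or their reference distributions are nearly disjoint. A potential function shows that removal and near-disjointness can together occur only $O(\log^2n)$ times.

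## 5 Conclusion and perspectives

Every RUM can be learned on all slates from $\exp(\tilde O(n^{1/4}))$ adaptive choices. The $\sqrt n$ barrier for slate size therefore does not determine the sample complexity.

**Limitations.** We do not determine the exact sample complexity, and the gap between Proposition 2 and Theorem 2 is wide. The learner manipulates distributions on all subsets and searches for maximum-volume families, so we claim no improvement in running time. Constants and logarithmic factors are not optimized.

**Perspectives.** The learner's sample complexity is polynomial in $n$, $1/\varepsilon$ and $R(n,\varepsilon/(8n^4))$, so any better rank bound transfers directly. Our approximating matrices take values in $[0,1]$, which the reduction does not require, and unbounded ones may have smaller rank. It also remains open whether stable families can be found in time comparable to their size.

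## Outline of the appendices

Appendix A constructs the polynomials we need. Appendix B proves the partition lemmas and the dichotomy for random sets. Appendix C proves the main results, beginning with Theorem 3.

In Appendices A, B and C.1, *rows* $x\in\mathcal X$ and *columns* $y\in\mathcal Y$ are drawn independently from distributions $\mu,\nu$ with full support on finite sets. They carry sets $A_x,B_y\subseteq[n]$. A *rectangle* is the product of a set of rows and a set of columns. Conditioning on a rectangle preserves independence. Throughout, $\varepsilon\in(0,1/2]$.

## A Polynomial approximations

**Lemma 1 (Threshold polynomial).** For $0<u\le t$, there is a polynomial $\Theta_{u,t,\varepsilon}$ of degree $O(\sqrt{t/u}\,\log(1/\varepsilon))$ that maps $[0,t]$ into $[0,1]$, is at least $1-\varepsilon$ on $[0,u]$, and is at most $\varepsilon$ on $[12u,t]$.

*Proof.* Let $d=\lfloor\sqrt{t/u}\rfloor$ and write $x=t\sin^2\vartheta$. The Fejér kernel
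$$F(x)=\frac1{d^2}\sum_{j,k=1}^d\cos(2(j-k)\vartheta)=\Big(\frac{\sin d\vartheta}{d\sin\vartheta}\Big)^2$$
is a polynomial in $x$ of degree less than $d$, with values in $[0,1]$ on $[0,t]$.

We have $\cos 2m\vartheta\ge1-2m^2\sin^2\vartheta$ for integers $m$, and the average of $(j-k)^2$ is $(d^2-1)/6$. Hence $F(x)\ge1-d^2x/(3t)\ge2/3$ for $x\le u$. For $x\ge12u$, we have $F(x)\le t/(d^2x)\le4u/x\le1/3$.

Let $\Theta_{u,t,\varepsilon}(x)$ be the probability that a majority of $O(\log(1/\varepsilon))$ independent coins of bias $F(x)$ land heads. Hoeffding's inequality gives the claim. ∎

The next lemma tests disjointness when there are few candidates for a common element. The resulting matrix stays bounded even on pairs that have many candidates.

**Lemma 2 (Few candidates).** Let $L\ge2$ and let $\Lambda$ be a nonempty finite set of labels. Suppose that each row has a set $\Lambda_x\subseteq\Lambda$ of at most $L$ labels, and that $A_x=\bigcup_{\lambda\in\Lambda_x}A_{x,\lambda}$. Suppose that there are integers $w_\lambda(y)\ge0$ with $|A_{x,\lambda}\cap B_y|\le w_\lambda(y)$ for all $x$, $y$ and $\lambda\in\Lambda_x$.

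Call $(x,y)$ *good* if $\sum_{\lambda\in\Lambda_x}w_\lambda(y)\le L$. Then there is a matrix $M$ with all entries in $[0,1]$ such that $|M(x,y)-D(A_x,B_y)|\le\varepsilon$ on good pairs, and
$$\log\operatorname{rank}M=O\big(\sqrt L\,\log^3(L/\varepsilon)\log(n|\Lambda|)\big).$$

*Proof.* Put $\varepsilon_1=\varepsilon/(24L)$. Fix $b\in\{1,2,4,\dots\}$ with $b\le2L$, and let $Y_0=2L/b$. Call $\lambda$ *active* at $(x,y)$ if $\lambda\in\Lambda_x$ and $b/2<w_\lambda(y)\le b$. Each label is active on a rectangle. So the number $Y(x,y)\le L$ of active labels is a matrix of rank at most $|\Lambda|$. On good pairs, $Y\le Y_0$.

Define
$$p=\Theta_{1/12,\,b,\,\varepsilon_1},\qquad q=\Theta_{1/24,\,12Y_0,\,\varepsilon_1},\qquad d=\deg q,\qquad g=\Theta_{Y_0,\,2L,\,\varepsilon_1(4L)^{-2d}},$$
and
$$Z(x,y)=\sum_{\lambda\text{ active}}\big(1-p(|A_{x,\lambda}\cap B_y|)\big),\qquad M_b=q(Z)^2\,g(Y).$$

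*Boundedness.* We always have $0\le Z\le Y\le L$. If $Y\le12Y_0$, both factors of $M_b$ lie in $[0,1]$. Otherwise $0\le g(Y)\le\varepsilon_1(4L)^{-2d}$. Since $|q|\le1$ on $[0,1]$, the extremal property of Chebyshev polynomials gives $|q|\le(4L)^d$ on $[0,L]$. So $M_b\in[0,1]$ in this case too.

*Accuracy.* On a good pair, $g(Y)\ge1-\varepsilon_1$. If no active piece meets $B_y$, then $Z\le L\varepsilon_1\le1/24$, and $M_b\ge1-3\varepsilon_1$. Otherwise $1/2\le Z\le Y_0$, and $M_b\le\varepsilon_1$.

On a good pair, each piece that meets $B_y$ is active for exactly one $b$. There are at most $2L$ values of $b$, so $M=\prod_bM_b$ has error at most $6L\varepsilon_1\le\varepsilon$.

*Rank.* Write $\ell_1=\log(L/\varepsilon)$. Then $\deg p=O(\sqrt b\,\ell_1)$, $d=O(\sqrt{Y_0}\,\ell_1)$ and $\deg g=O(\sqrt L\,\ell_1^2)$. A matrix of intersection sizes has rank at most $n$, so $\operatorname{rank}Z\le|\Lambda|(n+1)^{\deg p}$. Since $bY_0=2L$,
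$$\log\operatorname{rank}M_b\le2d\log(1+\operatorname{rank}Z)+\deg g\cdot\log(1+|\Lambda|)=O\big(\sqrt L\,\ell_1^2\log(n|\Lambda|)\big).$$
Summing over the $O(\log L)$ values of $b$ completes the proof. ∎

## B Structure of random sets

### B.1 Greedy partitions

**Lemma 3.** Let $h$ map nonempty sets of rows to $[0,H]$. Outside a set of measure at most $\varepsilon$, the rows can be partitioned into at most $e^H/\varepsilon$ classes such that, for each class $\mathcal C$ and each nonempty $\mathcal E\subseteq\mathcal C$,
$$\mu(\mathcal E\mid\mathcal C)\le e^{h(\mathcal E)-h(\mathcal C)}.$$

*Proof.* While the remaining rows have measure greater than $\varepsilon$, remove from them a subset $\mathcal C$ that maximizes $\mu(\mathcal C)e^{-h(\mathcal C)}$. Comparing $\mathcal C$ with the set of all remaining rows gives $\mu(\mathcal C)\ge\varepsilon e^{-H}$. Comparing it with $\mathcal E$ gives the inequality. ∎

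**Lemma 4.** Let each row carry a probability vector $a_x$ on a finite set $\Omega$, and let $c>0$. Outside a set of measure at most $\varepsilon$, the rows can be partitioned into at most $|\Omega|^c/\varepsilon$ classes with the following property. Each class $\mathcal C$ has a probability vector $\pi$ such that, for all $\psi:\Omega\to[0,1]$, $\rho\in(0,1]$ and $t>0$,
$$\mathbb P\big(a_x(\psi)\ge(1+\rho)\pi(\psi)+t\ \big|\ \mathcal C\big)\le e^{-c\rho t}.$$

*Proof.* Apply Lemma 3 with
$$h(\mathcal C)=c\,\min_\pi\max_{x\in\mathcal C}\sum_za_x(z)\ln(1/\pi_z)\in[0,\,c\ln|\Omega|].$$
The minimum is attained by lower semicontinuity. Let $\pi$ attain it for the class $\mathcal C$, and let $\pi'_z\propto\pi_ze^{\rho\psi(z)}$.

Since $e^{\rho\psi}\le1+\rho(1+\rho)\psi$, replacing $\pi$ by $\pi'$ changes the sum for row $x$ by
$$-\rho\,a_x(\psi)+\ln\pi(e^{\rho\psi})\le-\rho\big(a_x(\psi)-(1+\rho)\pi(\psi)\big).$$
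So the event $\mathcal E$ in the statement, if nonempty, satisfies $h(\mathcal E)\le h(\mathcal C)-c\rho t$. ∎

### B.2 The dichotomy

We fix
$$\kappa=n^{1/4},\qquad\ell=\ln(n/\varepsilon),\qquad r=2\lceil\ell\rceil,\qquad\delta=10^{-6},\qquad s_0=12\sqrt n/\delta^2 .$$
In particular, $r$ is even and $2^{-r}\le e^{-\ell}\le\varepsilon$.

**Definition 2 (Regular class).** A class $\mathcal C$ of rows is *regular* if there are a positive probability vector $\pi$ on $[n]$ and nonempty subsets $A_x^\circ\subseteq A_x$, with $|A^\circ_x|\ge(1-\delta)|A_x|$, such that
$$\mathbb E\,\langle f_x,f_{x'}\rangle_\pi^{\,r}\le1600^{-r}.$$
Here $a_x^\circ$ is the uniform distribution on $A_x^\circ$, $f_x(z)=a_x^\circ(z)/\pi_z-1$, and $x,x'$ are independent with law $\mu(\cdot\mid\mathcal C)$.

**Lemma 5.** Suppose that all $A_x$ have the same size $s\in[s_0,n/\kappa]$, and that all $B_y$ have size at most $n/\kappa$. The rows can be partitioned into a set $\mathcal X_0$ of measure at most $4\varepsilon$, a set $\mathcal X_1$, and at most $\exp(O(\kappa\ell^3))$ regular classes, so that the following holds.

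There are subsets $A'_x\subseteq A_x$ of size at least $\delta s/2$ for $x\in\mathcal X_1$, and a matrix $M:\mathcal X_1\times\mathcal Y\to[0,1]$ of rank at most $\exp(O(\kappa\ell^6))$, such that
$$\mathbb E\big[\mathbb I\{x\in\mathcal X_1\}\,|M(x,y)-D(A'_x,B_y)|\big]\le2\varepsilon .$$

*Proof.* Set
$$J=2000r,\qquad\eta_0=(\delta/n)^{J+1},\qquad\eta=\varepsilon\eta_0\delta^2/n,\qquad c=\delta^{-3}\kappa\ln(n^2/\eta).$$
Then $\ln(1/\eta)=O(\ell^2)$ and $c=O(\kappa\ell^2)$. To *discard* a row means to put it in $\mathcal X_0$.

**Step 1: a first partition.** Apply Lemma 4 with parameter $c$ to the uniform distributions $a_x$ on $A_x$, and discard the exceptional rows. This gives at most $\exp(O(\kappa\ell^3))$ classes.

Fix a class $\mathcal C$ with reference vector $\pi^0$, and put $\pi_z=(1-\delta)\pi^0_z+\delta/n$. Taking $\rho=\delta$ gives, for all $N\subseteq[n]$ and $t>0$,
$$\mathbb P\big(a_x(N)\ge(1+3\delta)\pi(N)+t\ \big|\ \mathcal C\big)\le e^{-c\delta t}.\tag{2}$$

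**Step 2: removing dense pieces.** Start from $A_x^\circ=A_x$. Suppose that, for some block $K\subseteq[n]$, the event
$$|A_x^\circ\cap K|>s\big(\kappa\,\pi(K)+n^{-1/2}\big)\tag{3}$$
has probability greater than $\eta$ in $\mathcal C$. For each row in this event, remove the piece $A^\circ_x\cap K$ from $A^\circ_x$ and give it the label $(K,k)$, where $k$ is its size. Repeat until no such block exists.

Each repetition lowers the mean of $|A^\circ_x|$ by more than $\eta$, so at most $n/\eta$ blocks are used. The set $\Lambda$ of labels that occur therefore has size at most $n^2/\eta$. By (3), each row has at most $\sqrt n$ pieces, their labels are distinct, and every label satisfies
$$s\,\pi(K)/k\le1/\kappa .\tag{4}$$

Let $s_x=|A_x\setminus A_x^\circ|$. Call a row *light* if $s_x<\delta s$, and *heavy* otherwise.

**Step 3: the light rows are regular.** If the light rows have measure less than $\varepsilon$ in $\mathcal C$, discard them. Otherwise condition on them throughout this step.

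We have $a^\circ_x\le a_x/(1-\delta)$. We apply (2) with $t=\delta^2/\kappa$, and the stopping rule of Step 2. For each fixed $N$, each of the inequalities
$$a_x^\circ(N)\le(1+5\delta)\pi(N)+2\delta^2/\kappa,\qquad a_x^\circ(N)\le2\kappa\,\pi(N)+2/\sqrt n$$
then fails with probability at most $\eta/\varepsilon$.

Let $F$ be a function from rows to $[0,1]$ with $\mathbb EF\ge\eta_0$, and let $m=\mathbb E[F(x)a^\circ_x]/\mathbb EF$, which is a probability vector. Since $\eta/(\varepsilon\eta_0)=\delta^2/n$, every $N$ satisfies
$$m(N)\le(1+5\delta)\pi(N)+3\delta^2/\kappa,\qquad m(N)\le2\kappa\,\pi(N)+3/\sqrt n .$$
Apply the first bound to $N_1=\{z:m_z>(1+6\delta)\pi_z\}$ and the second to $N_2=\{z:m_z>4\kappa\pi_z\}$. This gives $m(N_1)\le4\delta/\kappa$ and $m(N_2)\le6/\sqrt n$.

For every $z$, we also have $m_z\le2/s$ and $\pi_z\ge\delta/n$. We split the next sum over the complement of $N_1$, over $N_1\setminus N_2$ and over $N_2$. Using $s\ge s_0$,
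$$\sum_z\frac{m_z^2}{\pi_z}\le(1+6\delta)+4\kappa\cdot\frac{4\delta}\kappa+\frac{2n}{\delta s}\cdot\frac6{\sqrt n}\le1+23\delta .\tag{5}$$

Now let $W=\langle f_x,f_{x'}\rangle_\pi$, so that $1+W=\sum_za^\circ_x(z)a^\circ_{x'}(z)/\pi_z$. For $\mathbf z\in[n]^j$, write $F_{\mathbf z}(x)=\prod_ia_x^\circ(z_i)$ and $\pi_{\mathbf z}=\prod_i\pi_{z_i}$. Let $m^{\mathbf z}$ be the vector $m$ associated with $F_{\mathbf z}$. Omitting the terms with $\mathbb EF_{\mathbf z}=0$, we have
$$\mathbb E(1+W)^j=\sum_{\mathbf z\in[n]^j}\frac{(\mathbb EF_{\mathbf z})^2}{\pi_{\mathbf z}},\qquad\mathbb E(1+W)^{j+1}=\sum_{\mathbf z\in[n]^j}\frac{(\mathbb EF_{\mathbf z})^2}{\pi_{\mathbf z}}\sum_z\frac{(m_z^{\mathbf z})^2}{\pi_z}.$$
For $j<J$, the tuples with $\mathbb EF_{\mathbf z}<\eta_0$ contribute at most $n^j\eta_0^2(n/\delta)^{j+1}\le\delta$ to the second expression. Inequality (5) applies to all other tuples. Hence
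$$\mathbb E(1+W)^{j+1}\le(1+23\delta)\,\mathbb E(1+W)^j+\delta,$$
and by induction $\mathbb E(1+W)^J\le(1+24\delta)^J\le e^{0.048r}$.

Every moment of $W$ is nonnegative, because $\mathbb EW^j=\sum_{\mathbf z\in[n]^j}\pi_{\mathbf z}\big(\mathbb E\prod_if_x(z_i)\big)^2$. The binomial expansion therefore gives
$$2000^r\,\mathbb EW^r\le\binom Jr\mathbb EW^r\le\mathbb E(1+W)^J\le e^{0.048r}.$$
So $\mathbb EW^r\le1600^{-r}$, and the light rows form a regular class.

**Step 4: a second partition, for the heavy rows.** A heavy row defines a probability vector $\bar a_x$ on $\Lambda$, which gives mass $k/s_x$ to each of its labels $(K,k)$. Apply Lemma 4 with parameter $\kappa$ to these vectors, conditionally on the heavy rows of $\mathcal C$, and discard the exceptional rows. This gives at most $(n^2/\eta)^\kappa/\varepsilon$ subclasses.

For a subclass $\mathcal C'$ with reference vector $\xi$, define
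$$\chi(z)=\sum_{(K,k)\in\Lambda:\ z\in K}\xi(K,k)\,\frac sk,\qquad G=\Big\{z:\chi(z)\le\frac8{\delta\kappa}\Big\}.$$
By (4), $\pi(\chi)\le1/\kappa$. Markov's inequality gives $\pi([n]\setminus G)\le\delta/8$. By (2) with $t=\delta/4$,
$$\mathbb P\big(|A_x\setminus G|\ge\delta s/2\ \big|\ \mathcal C\big)\le e^{-c\delta^2/4}=(n^2/\eta)^{-\kappa/(4\delta)}\le\varepsilon^2(n^2/\eta)^{-\kappa}.$$

Discard each row for which $|A_x\setminus G|\ge\delta s/2$, where $G$ belongs to the row's own subclass. By a union bound over the subclasses, these rows have measure at most $\varepsilon$ in $\mathcal C$.

Put the remaining heavy rows in $\mathcal X_1$, and let $A_x'=(A_x\setminus A_x^\circ)\cap G$. Then $|A'_x|\ge\delta s/2$. We have discarded rows at four points, each time of total measure at most $\varepsilon$, so $\mu(\mathcal X_0)\le4\varepsilon$.

**Step 5: the heavy rows leave few candidates.** Fix a subclass $\mathcal C'$, as it was before the last discarding, and a column $y$. For $\lambda=(K,k)$, define
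$$w_\lambda(y)=\min\{k,\ |B_y\cap K\cap G|\},\qquad\psi_y(\lambda)=w_\lambda(y)/k\in[0,1].$$
Let $\Lambda_x$ be the set of labels of $x$. Let $A_{x,\lambda}$ be the piece labelled $\lambda$, intersected with $G$. Then $|A_{x,\lambda}\cap B_y|\le w_\lambda(y)$. Moreover,
$$s\,\xi(\psi_y)\le\sum_{z\in B_y\cap G}\chi(z)\le\frac{8|B_y|}{\delta\kappa}\le\frac{8\sqrt n}\delta .$$

The function $\psi_y$ does not depend on $x\in\mathcal C'$. We can therefore use Lemma 4 with $\rho=1$ and $t=\ell/\kappa$. With probability at least $1-\varepsilon$ over $x\in\mathcal C'$,
$$\sum_{\lambda\in\Lambda_x}w_\lambda(y)=s_x\,\bar a_x(\psi_y)\le s\big(2\xi(\psi_y)+\ell/\kappa\big)\le(16/\delta+\ell)\sqrt n=:L .$$

Each row has at most $\sqrt n\le L$ labels, and $\log(n|\Lambda|)=O(\ell^2)$. Lemma 2 gives a $[0,1]$-valued matrix on $\mathcal C'\times\mathcal Y$ of rank at most $\exp(O(\kappa\ell^6))$. It approximates $D\big((A_x\setminus A_x^\circ)\cap G,\,B_y\big)$ with mean error at most $2\varepsilon$.

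Finally, restrict these matrices to the rows of $\mathcal X_1$ and stack them. There are at most $\exp(O(\kappa\ell^3))$ subclasses in total, so the result has the stated rank and error. ∎

### B.3 Pairs of regular classes

**Lemma 6.** On the product of a reg class of rows and a regular class of columns, one of the following holds:

1. $\mathbb P(A_x\cap B_y=\emptyset)\le3\varepsilon$.
2. There is a set $N\subseteq[n]$ such that $\mathbb P(|A_x\setminus N|>|A_x|/5)\le\varepsilon$ and $\mathbb P(|B_y\cap N|>|B_y|/5)\le\varepsilon$.

*Proof.* For a random function $f$ on $[n]$ and a nonnegative vector $\omega$, define
$$\|f\|_\omega^{2r}=\sum_{\mathbf z\in[n]^r}\Big(\prod_i\omega_{z_i}\Big)\Big(\mathbb E\prod_if(z_i)\Big)^2 .$$
This quantity is nondecreasing in $\omega$. For independent $f$ and $f'$, expanding the power and applying the Cauchy–Schwarz inequality gives $\mathbb E\langle f,f'\rangle_\omega^r\le(\|f\|_\omega\|f'\|_\omega)^r$. Since $r$ is even, Markov's inequality yields
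$$\mathbb P\big(|\langle f,f'\rangle_\omega|>2\|f\|_\omega\|f'\|_\omega\big)\le2^{-r}\le\varepsilon .\tag{6}$$
If $\omega([n])\le1$, every deterministic $\psi:[n]\to[0,1]$ satisfies $\|\psi\|_\omega\le1$.

Let $(\pi,f_x)$ and $(\pi',f'_y)$ witness the regularity of the two classes. Then $\|f_x\|_\pi\le1/40$ and $\|f'_y\|_{\pi'}\le1/40$. Put $\omega_z=\min(\pi_z,\pi'_z)$.

Suppose first that $\omega([n])>1/8$. Apply (6) to the pairs $(f_x,1)$, $(1,f'_y)$ and $(f_x,f'_y)$. With probability at least $1-3\varepsilon$,
$$\langle1+f_x,\,1+f'_y\rangle_\omega>\frac18-\frac1{20}-\frac1{20}-\frac1{800}>0 .$$
The functions $1+f_x$ and $1+f'_y$ are supported on $A_x$ and $B_y$, so these sets intersect. This is the first alternative.

Suppose now that $\omega([n])\le1/8$, and let $N=\{z:\pi_z>\pi'_z\}$. Then $\pi([n]\setminus N)\le1/8$ and $\pi'(N)\le1/8$. Apply (6), with weight $\pi$, to $f_x$ and the indicator of $[n]\setminus N$. With probability at least $1-\varepsilon$,
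$$\frac{|A_x\setminus N|}{|A_x|}\le a_x^\circ([n]\setminus N)+\delta\le\frac18+\frac1{20}+\delta<\frac15 .$$
The argument for the columns is symmetric. ∎

## C Proofs of main results

### C.1 Proof of Theorem 3

We keep the parameters of Appendix B.2 and build a tree of rectangles. At each node, rows and columns carry *current sets*, which are subsets of their original sets. A node may record a *factor*, which is a Boolean matrix together with a $[0,1]$-valued approximation of it. We maintain the following invariant:

> The original value of $D$ equals the value of $D$ on the current sets, multiplied by the Boolean factors recorded along the path.

Each leaf has an output in $\{0,1\}$. On a leaf, the final matrix $M$ equals this output multiplied by the recorded approximations. All these quantities lie in $[0,1]$. Hence $|M-D|$ is at most the sum of the errors of the recorded factors and the error of the leaf output on the current sets.

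**Reducing the sizes.** Apply Lemma 3 with $h(\mathcal C)=(\kappa\ell/n)\,|V_{\mathcal C}|$, where $V_{\mathcal C}=\bigcup_{x\in\mathcal C}A_x$. Output $0$ on the exceptional rows.

Suppose that $|B_y\cap V_{\mathcal C}|>n/\kappa$. The set $\mathcal E$ of rows of $\mathcal C$ that are disjoint from $B_y$ is either empty or satisfies $h(\mathcal E)\le h(\mathcal C)-\ell$. So $\mu(\mathcal E\mid\mathcal C)\le\varepsilon$, and we output $0$ on the product of $\mathcal C$ with these columns. For the other columns, replace $B_y$ by $B_y\cap V_{\mathcal C}$, which preserves all intersections with rows of $\mathcal C$.

Repeat this on each remaining rectangle with rows and columns exchanged. In total, we create at most $\exp(O(\kappa\ell))$ rectangles and incur mean error at most $4\varepsilon$. All current sets now have size at most $n/\kappa$.

**The potential.** Each rectangle also carries weights $\theta_z\in\{2^j:j\in\mathbb Z\}$, all initially equal to $1$. For the current sets, define
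$$\Phi(x,y)=\sum_{z\in A_x}\theta_z+\sum_{z\in B_y}\theta_z^{-1}.$$
Initially $\Phi\le2n$, and $\Phi$ will never increase. A common element $z$ contributes $\theta_z+\theta_z^{-1}\ge2$. Thus $\Phi<2$ implies that the current sets are disjoint. Also, an element with $\theta_z\notin[1/(2n),2n]$ cannot belong to both sets.

**One round.** On a rectangle that is not a leaf, first delete from all sets the elements with $\theta_z\notin[1/(2n),2n]$. The remaining elements fall into at most $H=O(\log n)$ levels of equal weight. Split the rows and the columns according to the sizes of their sets in each level. This gives at most $(n+1)^{2H}$ rectangles, and $\Phi$ is constant on each.

On each of these rectangles, output $1$ if $\Phi<2$. Otherwise take the level $U$ that contributes most to $\Phi$, and let $\theta$ be its weight. Write
$$s=|A_x\cap U|,\qquad s'=|B_y\cap U|,\qquad\alpha=\theta s,\qquad\beta=s'/\theta,$$
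so that $\alpha+\beta\ge\Phi/H$. Use the first of the following cases that applies.

*(a) One side is small: $\min(s,s')<s_0$.* Record the factor $D(A_x\cap U,B_y\cap U)$, approximated by $\Theta_{1/12,\,s_0,\,\varepsilon}(|A_x\cap B_y\cap U|)$. This approximation has error at most $\varepsilon$ and rank at most $\exp(O(\kappa\ell^2))$. Delete $U$ from all sets. The potential drops by $\alpha+\beta$.

*(b) The contributions are unbalanced.* If $\alpha>4\beta$, halve the weights on $U$. If $\beta>4\alpha$, double them. In both cases the potential drops by at least $(\alpha+\beta)/5$.

*(c) Otherwise.* Now $\min(\alpha,\beta)\ge(\alpha+\beta)/5$. Apply Lemma 5 to the sets restricted to $U$, once for the rows and once for the columns. Split the rectangle into products of the resulting parts, and treat each product by the first rule that applies.

- If the row part is $\mathcal X_0$ or the column part is $\mathcal Y_0$, output $0$.
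- If the row part is $\mathcal X_1$, record the factor $D(A'_x,B_y)$ with its approximation from Lemma 5, and delete $A'_x$ from $A_x$. The potential drops by at least $\delta\alpha/2\ge\delta(\alpha+\beta)/10$.
- If the column part is $\mathcal Y_1$, proceed symmetrically.
- If both parts are regular and the first alternative of Lemma 6 holds, output $0$.
- Otherwise take the set $N$ of Lemma 6. Split off the rows with $|(A_x\cap U)\setminus N|>s/5$ and the columns with $|B_y\cap U\cap N|>s'/5$, and output $0$ on them. On the remaining rectangle, halve the weights on $U\cap N$ and double them on $U\setminus N$. Each of the contributions $\alpha$ and $\beta$ is multiplied by at most $\frac45\cdot\frac12+\frac15\cdot2=\frac45$.

Every operation preserves the invariant. By Lemmas 5 and 6, the factors and leaves created in one round contribute mean error $O(\varepsilon)$.

**Conclusion.** In each round, every pair either reaches a leaf or has its potential multiplied by at most $1-\delta/(10H)$. So there are $T=O(\log^2n)$ rounds.

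A round splits a rectangle into at most $\exp(O(\kappa\ell^3))$ parts. Along each path, it records at most one approximation, of rank at most $\exp(O(\kappa\ell^6))$. Summing over the leaves gives
$$\operatorname{rank}M\le\exp(O(T\kappa\ell^6))\le\exp(O(\kappa\ell^8)),\qquad\mathbb E(M-D)^2\le\mathbb E|M-D|=O(\varepsilon\log^2n).$$
Take $\varepsilon=\gamma^2/(C\log^2n)$ for a large absolute constant $C$. Then $\ell=O(\log(n/\gamma))$, and the theorem follows. ∎

### C.2 Proof of Proposition 1

Put $\gamma=\varepsilon/(8n^3)$ and $\beta^2=4\gamma$. Norms and projections are taken in $L^2(P)$.

**A small basis.** For a family $\mathcal D$ of sets, let $G_{\mathcal D}$ be the Gram matrix of $(v_S)_{S\in\mathcal D}$, with $\det G_\emptyset=1$. Choose $\mathcal D$ to maximize $\beta^{-2|\mathcal D|}\det G_{\mathcal D}$, and let $m=|\mathcal D|$. Comparing with the empty family gives $\det G_{\mathcal D}\ge\beta^{2m}$.

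Suppose that $m\ge2R$. Apply the definition of $R$ with $\mu=P$ and with $\nu$ uniform on $\mathcal D$. The vectors $v_S$, $S\in\mathcal D$, then have total squared distance at most $m\gamma^2$ from a subspace of dimension at most $R$. So the eigenvalues of $G_{\mathcal D}$ beyond the largest $R$ sum to at most $m\gamma^2$. The trace is at most $m$. By the inequality of arithmetic and geometric means,
$$\det G_{\mathcal D}\le\Big(\frac mR\Big)^R\Big(\frac{m\gamma^2}{m-R}\Big)^{m-R}\le2^m\gamma^{2(m-R)}\le(2\gamma)^m<\beta^{2m}.$$
This is a contradiction, so $m<2R$.

For any $B\subseteq[n]$, let $p_B=\sum_{S\in\mathcal D}c_Sv_S$ be the projection of $v_B$ onto the span of this basis. The formula defines $p_B$ on all sets, including those outside the support of $P$.

For $B\notin\mathcal D$, adding $B$ to $\mathcal D$ multiplies the determinant by $\|v_B-p_B\|^2$. Replacing $S$ by $B$ multiplies it by at least $c_S^2$. Maximality therefore gives
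$$\|v_B-p_B\|\le\beta,\qquad|c_S|\le1\quad(S\in\mathcal D).$$
These bounds also hold trivially for $B\in\mathcal D$.

**Sandwiching.** Let $\mathcal Q$ consist of all unions of at most two members of $\mathcal D$ and at most three singletons. Then $|\mathcal Q|\le4R^2(n+1)^3$.

Fix $B$, and write $B_{<z}=\{b\in B:b<z\}$. Decomposing according to the smallest element of $A\cap B$ gives $v_B=1-\sum_{z\in B}(1-v_{\{z\}})v_{B_{<z}}$. Define
$$q=1-\sum_{z\in B}(1-v_{\{z\}})\,p_{B_{<z}},\qquad X=\sum_{z\in B}(1-v_{\{z\}}),$$
so that $X(A)=|A\cap B|$. Then $\|q-v_B\|\le n\beta$, and $q(A)=1$ whenever $X(A)=0$. Consequently, on *every* set $A$,
$$h_-:=(1-X)q^2\ \le\ v_B\ \le\ q^2=:h_+ .$$
Since $v_B=0$ wherever $X\neq0$,
$$\mathbb E_P(h_+-h_-)=\mathbb E_P\,X(q-v_B)^2\le n^3\beta^2=\varepsilon/2 .$$

Both $h_+$ and $h_-$ are linear combinations of the functions $v_S$, $S\in\mathcal Q$. The absolute values of their coefficients sum to at most $(1+2n)(5nR)^2\le75n^3R^2$. If $g_{P'}$ and $g_P$ agree to within $\tau$ on $\mathcal Q$, it follows that
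$$g_{P'}(B)\le\mathbb E_{P'}h_+\le\mathbb E_Ph_++\varepsilon/2\le g_P(B)+\varepsilon .$$
The same argument with $h_-$ gives the lower bound. ∎

### C.3 Proof of Theorem 1

If the algorithm stops at round $t$, then $g_P$ and $g_{P_t}$ agree to within $\tau$ on $\mathcal Q_t$. Stability gives the claimed accuracy.

If it performs an update, then $\varsigma(g_P(S)-g_{P_t}(S))>\tau/2$. By Hoeffding's lemma,
$$\mathrm{KL}(P\|P_{t+1})-\mathrm{KL}(P\|P_t)=-\varsigma\tau g_P(S)+\ln\mathbb E_{P_t}e^{\varsigma\tau v_S}\le-\frac{\tau^2}2+\frac{\tau^2}8 .$$
The divergence is nonnegative and is initially at most $n\ln2$. So there are at most $2n/\tau^2$ updates. The total number of estimates is at most $(1+2n/\tau^2)\cdot4R^2(n+1)^3$, and Theorem 3 bounds $R$. ∎

### C.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Run Algorithm 1 with accuracy $\varepsilon/n$ on each of the distributions $P^{(i)}$. Abort if a run exceeds the number of updates allowed by Theorem 1. Let $Q$ be the resulting bound on the total number of estimates.

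To estimate $g_{P^{(i)}}(S)$, offer the slate $S\cup\{i\}$ to $\lceil8\tau^{-2}\ln(2Q/\zeta)\rceil$ fresh users and record the frequency of $i$. By (1), Hoeffding's inequality applied conditionally on the past, and a union bound, all estimates are accurate to within $\tau/4$ with probability at least $1-\zeta$.

On this event, the outputs give every $p_\Pi(i\mid S)$ to within $\varepsilon/n$. Return any RUM whose choice probabilities are all within $\varepsilon/n$ of these outputs. One exists, namely $\Pi$. The probabilities of the returned RUM are within $2\varepsilon/n$ of the true ones, so its total variation error is at most $\varepsilon$ on every slate. The bounds of Theorem 1 on $Q$ and $1/\tau$ give the number of observations. ∎

*Proof of Corollary 1.* Encode a labelled example as the set of its true literals, together with a symbol $e_0$ or $e_1$ for its label. This defines a distribution $P$ on subsets of a universe of size $2n+2$. The disjunction with literal set $S$ has error
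$$g_P(S\cup\{e_0\})+g_P(\{e_1\})-g_P(S\cup\{e_1\}).$$
Run Algorithm 1 with accuracy $\varepsilon/6$, using one statistical query of tolerance $\tau/4$ for each estimate. This gives the error of every disjunction to within $\varepsilon/2$. Return a disjunction that minimizes the estimated error. ∎

### C.5 Proof of Proposition 2

Given $A\subseteq[n-1]$, rank the elements of $A$ first, in increasing order, then item $n$, and then the other items in increasing order. Let $\Pi_0$ be the RUM obtained from a uniformly random $A$. For $B\subseteq[n-1]$ of size $d$, let $\Pi_B$ be obtained by conditioning on $|A\cap B|$ being even.

Item $n$ wins the slate $B\cup\{n\}$ with probability $2^{-d}$ under $\Pi_0$ and $2^{1-d}$ under $\Pi_B$. These values differ by more than $2\varepsilon$. So, for every $B$, the transcripts of a successful learner under the two models are at total variation distance at least $1/3$.

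A query $S$ can be answered by reading the bits $\mathbb I\{z\in A\}$ for $z\in S\setminus\{n\}$ in increasing order, stopping at the first $1$. Reveal to the learner all the bits that are read. A transcript in which no single query reads all of $B$ has the same probability under both models. Hence, under $\Pi_0$, some query reads all of $B$ with probability at least $1/3$.

Under $\Pi_0$, conditionally on the past, the number of bits read by a query is stochastically dominated by a geometric variable with parameter $1/2$. The expected number of $d$-sets that the query reads entirely is therefore at most $\sum_{j\ge1}\binom jd2^{-j}=2$. If the learner observes at most $Q$ choices, summing over $B$ gives $\frac13\binom{n-1}d\le2Q$. ∎
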